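# The Price of Making RL with Preference-based Feedback Efficient

Claude

*Autonomous unpublished manuscript*

## Abstract

An algorithm that learns from trajectory preferences is judged by its regret, its number of queries, and its running time. We determine how much regret must be given up to obtain polynomial running time. In each of $T$ rounds, an adaptive environment presents an explicit tabular MDP. The rewards of all these MDPs are linear in one unknown $d$-dimensional vector, and the learner may request $Q$ Bradley–Terry comparisons in total. With unlimited computation, regret $\tilde O(dT/\sqrt Q)$ is attainable, while known efficient methods lose a factor $\sqrt d$. We give a polynomial-time algorithm with regret $\tilde O(d^{9/8}T/\sqrt Q)$, up to a lower-order term. Under the bipartite planted clique conjecture, we prove that the exponent $9/8$ is optimal. The lower bound holds for MDPs with one state per step, where planning is trivial.

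## 1 Introduction

Reinforcement learning from human feedback (RLHF) trains a policy from comparisons between trajectories (Christiano et al., 2017). Wu and Sun (2024) asked for algorithms that economize on regret, queries and computation together. Their polynomial-time algorithm has regret $\tilde O(T^{1-b})$ with $\tilde O(T^{2b})$ queries, which is optimal in $T$. They left the dependence on the dimension open, and they identified the computational obstacle. Statistically sharp algorithms solve problems of the form

$$\max_{\pi,\pi'}\|\phi(\pi)-\phi(\pi')\|_{\Sigma^{-1}},\tag{1}$$

where $\phi(\pi)$ is the expected feature vector of a policy. Dynamic programming does not apply to (1). Planning with a randomly perturbed reward avoids the problem, but costs a factor $\sqrt d$ in the regret.

A learner need not solve (1), so the hardness of (1) does not show that any loss is necessary. We settle the question for tasks that change in response to earlier interaction, as a user's prompts do.

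1. **A polynomial-time algorithm.** With $Q$ queries we achieve regret $\tilde O(d^{9/8}T/\sqrt Q)$, up to a lower-order term (Theorem 1). The horizon and the numbers of states and actions enter only logarithmically. The algorithm replans on old prompts using later feedback, and learns from the policies it missed.

2. **A matching lower bound.** Under the bipartite planted clique conjecture, no polynomial-time algorithm improves this bound by more than logarithmic factors (Theorem 2). The learner sees every MDP in full and is not restricted to any oracle.

3. **A gap caused by trajectory-level feedback.** Unlimited computation gives regret $\tilde O(dT/\sqrt Q)$. The lower bound persists when the learner observes noisy total rewards, and disappears when it observes per-step rewards.

Equivalently, average regret $\epsilon$ takes $\tilde\Theta(d^{9/4}/\epsilon^2)$ queries in polynomial time, against $\tilde O(d^2/\epsilon^2)$ without that restriction. This holds for sufficiently small inverse-polynomial $\epsilon$.

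We keep the query protocol and regret of Wu and Sun, but the environment differs. They study one linear MDP with unknown transitions. We study a sequence of MDPs with known transitions, and our lower bound uses the adaptivity of that sequence.

## 2 Comparison to prior work

**RL with preference-based feedback.** For known dynamics, Saha et al. (2023) obtain regret $\tilde O(d\sqrt T)$ with an intractable policy search. Efficient algorithms for trajectory-level feedback commonly rely on randomization (Efroni et al., 2021; Wu and Sun, 2024). Schlaginhaufen et al. (2025) obtain $\tilde O(d^{3/2}\sqrt T)$ with an RL oracle and ask whether the extra $\sqrt d$ can be avoided.

**Linear bandits.** For adaptive action sets, optimism gives $\tilde O(d\sqrt T)$ (Abbasi-Yadkori et al., 2011) and Thompson sampling gives $\tilde O(d^{3/2}\sqrt T)$ (Agrawal and Goyal, 2013). The latter paper asks whether a computational gap exists. For a fixed action set there is none (Hazan and Karnin, 2016); see also arXiv:2612.40460, which leaves changing action sets open. Jin (2026) determines the statistical cost of adaptivity for finite action sets.

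**Algorithmic tools.** We use the online debiasing of Deshpande et al. (2018), inverse-gap-weighted designs as in Zhu et al. (2022), and Gaussian width as a design criterion (Katz-Samuels et al., 2020). Updating toward a better action found afterwards is the idea of coactive learning (Shivaswamy and Joachims, 2012). We also use random label subsampling (Cesa-Bianchi et al., 2005), down-weighting of high-leverage points (He et al., 2022), and interleaved learners for delayed feedback (Weinberger and Ordentlich, 2002).

**Average-case reductions.** Our hard prompts are instances of sparse PCA, whose connection to planted clique was established by Berthet and Rigollet (2013). The Gaussianization, rotation and cloning steps follow Ma and Wu (2015) and Brennan et al. (2018). The additional difficulty here is interaction. The learner makes adaptive queries about a parameter correlated with the planted vector, and the reduction must answer without knowing that vector.

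## 3 Preliminary

**Notations.** We write $\|x\|_\Lambda^2=x^\top\Lambda x$ and $\Phi(x)=1/(1+e^{-x})$. The letter $C$ denotes absolute constants. The notation $\tilde O$ hides powers of $\iota=\ln(2dnT)$.

A *prompt* is a finite-horizon MDP with at most $n$ state-action pairs, counting different steps separately. It is specified by its initial state, transition table, and features $\phi(s,a)\in\mathbb R^d$. Let $\phi(\tau)$ be the sum of the features along a trajectory, and let $\phi(\pi)=\mathbb E_{\tau\sim\pi}\phi(\tau)$. The reward of $\tau$ is $\phi(\tau)^\top\theta^\star$. We assume $\|\theta^\star\|\le1$ and $\|\phi(\tau)\|\le1$.

In round $t$ the environment presents a prompt with features $\phi_t$. It may use $\theta^\star$, private randomness, and all earlier interaction. The learner runs two policies $\pi_t^0,\pi_t^1$, observes trajectories $\tau_t^0,\tau_t^1$, and chooses $Z_t\in\{0,1\}$. If $Z_t=1$, it receives a Bernoulli label $o_t$ with mean

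$$\bar o_t=\Phi\big((\phi_t(\tau_t^1)-\phi_t(\tau_t^0))^\top\theta^\star\big).$$

With $V_t^\pi=\phi_t(\pi)^\top\theta^\star$ and $V_t^\star=\max_\pi V_t^\pi$, define

$$\mathrm{Regret}_T=\sum_{t=1}^T\big(2V_t^\star-V_t^{\pi_t^0}-V_t^{\pi_t^1}\big),\qquad \mathrm{Queries}_T=\sum_{t=1}^TZ_t.$$

Polynomial time means $\mathrm{poly}(d,n,T)$. As is customary, we ignore bit precision and treat linear programming, matrix decompositions and Gaussian sampling as polynomial-time operations.

Only the lower bound uses the following conjecture of Brennan and Bresler (2020, Conjecture 2.3).

**Assumption 1 (Bipartite planted clique).** Let $n_1,n_2$ be polynomially related, and let $k_i=o(\sqrt{n_i})$ for $i=1,2$. No polynomial-time test distinguishes, with advantage bounded away from zero, a uniform matrix in $\{0,1\}^{n_1\times n_2}$ from one in which a uniformly chosen $k_1\times k_2$ submatrix is set to all ones.

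## 4 A polynomial-time algorithm that replans in hindsight

### 4.1 Algorithm

In round $t$ the algorithm holds an estimate $w_t$ and takes $\pi_t^0$ to be optimal for it. Define

$$K_t=\{\phi_t(\pi)-\phi_t(\pi_t^0):\pi\text{ a policy}\},\qquad c_t(u)=\epsilon-w_t^\top u.$$

The set $K_t$ is a polytope containing $0$. On it, $c_t(u)$ equals $\epsilon$ plus the estimated suboptimality of $u$.

**Approximate design.** We first approximate a cost-weighted form of (1).

**Lemma 1.** There is a randomized procedure $\mathrm{Search}(\Lambda)$, for $\Lambda\succ0$, that runs in time polynomial in $d,n,\iota$ and $\ln(1/\delta)$ and returns a point $u^\circ\in K_t$. Put $R^2=\|u^\circ\|^2_{\Lambda^{-1}}/c_t(u^\circ)$. With probability $1-\delta$, all $u\in K_t$ and $\xi\in\mathbb R^d$ satisfy

$$\|u\|^2_{\Lambda^{-1}}\le L^2R^2c_t(u),\tag{2}$$

$$|u^\top\xi|\le CR\sqrt{\iota d\,c_t(u)}\,\max_{b\in\mathcal B}|b^\top\xi|.\tag{3}$$

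Here $L=C(\iota d)^{1/4}$. The set $\mathcal B$ is determined by the input and consists of $O(n\iota)$ vectors with $\|b\|_{\Lambda^{-1}}=1$.

Inequality (2) controls arbitrary estimation errors and loses a factor $L$. Inequality (3) avoids that loss for errors that are small in each direction fixed in advance. The error of $w_t$ need not have this property, because the prompt can depend on past labels. Noise arriving after the prompt does have it.

**Linearized labels.** On queried rounds, run Online Newton Step (Hazan et al., 2007) for the logistic loss over the unit ball. Let $\hat o_t$ be its predicted probability, and set

$$Y_t=\Phi^{-1}(\hat o_t)+\frac{o_t-\hat o_t}{\hat o_t(1-\hat o_t)}.$$

Each round produces a matrix $D_t$ and a nearly unbiased estimate $z_t$ of $D_t\theta^\star$. Let $\Sigma_t=I+\sum_{i<t}D_i$.

**Replanning.** By rounding up the time horizon, assume $T=2^J$. Round $s$ has checkpoints $t_\ell(s)=2^\ell\lceil s/2^\ell\rceil$ for $0\le\ell\le J$. Define

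$$N_{s,s}=I,\qquad N_{s,t+1}=N_{s,t}(I-\gamma\Sigma_t^{-1}D_t).$$

At checkpoint $b=t_\ell(s)$, the hindsight estimate for round $s$ is

$$\theta_{s,\ell}=N_{s,b}\,w_b^\ell+\gamma\sum_{i=s}^{b-1}N_{s,i}\Sigma_i^{-1}z_i.\tag{4}$$

The baseline $w_b^\ell$ is defined below, and $w_s=w_s^0=\theta_{s,0}$. A larger gain $\gamma$ suppresses the baseline faster but admits more noise.

For every regular round $s$ (see Step 4), put $u_{s,-1}=\frac12\mathbb E_s[U_s]$. Here $\mathbb E_s$ conditions on everything up to the end of Step 3 of round $s$. For $0\le\ell<J$, solve the planning problem

$$u_{s,\ell}\in\arg\max_{u\in K_s}\big\{u^\top(\theta_{s,\ell+1}-\theta_{s,\ell})-a\,c_s(u)\big\}.\tag{5}$$

For multiples $b$ of $2^\ell$, set

$$g_b^\ell=\sum_{\substack{s\text{ regular}\\ t_\ell(s)=b}}N_{s,b}^\top(u_{s,\ell}-u_{s,\ell-1}),\qquad 
w_b^\ell=\Sigma_b^{-1}\Big(\sum_{i<b}z_i+\eta\sum_{j\ge1}g^\ell_{b-j2^{\ell+1}}\Big).\tag{6}$$

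Terms with nonpositive indices are zero. For $\ell<J$, the vector $g_b^\ell$ is known by the end of round $b+2^\ell$, before its first use. The vector $g_T^J$ is used only in the analysis.

The parameters are

$$p=\frac QT,\quad \gamma=L,\quad \epsilon=d\sqrt{\frac LQ},\quad \lambda=\frac1{\gamma d^2},\quad a=\frac1{J+1},$$

$$m=\lceil d\log_2(1+2\gamma T)\rceil,\quad \alpha=\frac{p\epsilon}{2m},\quad \eta=\frac{a\alpha\gamma}{24L^2}.$$

**Algorithm 1 (Replanning in hindsight).** For $t=1,\dots,T$:

1. Compute $w_t^\ell$ for every $\ell$ with $2^\ell\mid t$. Compute $\pi_t^0$.
2. Start with an empty list and $\Lambda=I/(\gamma T)$. While $u=\mathrm{Search}(\Lambda)$ satisfies $\alpha\|u\|^2_{\Lambda^{-1}}>c_t(u)$, list $u$ with mass $\epsilon/(2mc_t(u))$ and add $\alpha uu^\top/c_t(u)$ to $\Lambda$. Call the final matrix $\Lambda_t$.
3. List $u_t^\circ=\mathrm{Search}(\Sigma_t)$ with mass $\epsilon/(2c_t(u_t^\circ))$.
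4. If a listed $u$ has $\|u\|^2_{\Sigma_t^{-1}}>\lambda$, this is a *warm-up* round: set $U_t=u$, $\omega_t=\lambda/\|u\|^2_{\Sigma_t^{-1}}$ and $Z_t=1$. Otherwise it is *regular*: draw $U_t$ from the list, with the remaining mass on $0$, set $\omega_t=1$, and independently draw $Z_t\sim\mathrm{Bernoulli}(p)$.
5. Run $\pi_t^0$ and a policy $\pi_t^1$ with $\phi_t(\pi_t^1)-\phi_t(\pi_t^0)=U_t$. Query if $Z_t=1$.
6. Set $D_t=\mathbb E_t[Z_t\omega_tU_tU_t^\top]$ and $z_t=Z_t\omega_tU_tY_t$.
7. Solve (5) for all regular $s$ and all $\ell$ with $t_{\ell+1}(s)=t$.

### 4.2 Analysis

The proof of the following theorem is in Appendix A.

**Theorem 1.** For every $1\le Q\le T$ and every environment, Algorithm 1 runs in polynomial time and satisfies

$$\mathbb E[\mathrm{Regret}_T]=\tilde O\Big(\frac{d^{9/8}T}{\sqrt Q}+d^{13/4}\Big),\qquad 
\mathbb E[\mathrm{Queries}_T]\le Q+\tilde O(d^{13/4}).$$

With exhaustive search and $L=1$, the bounds become $\tilde O(dT/\sqrt Q+d^3)$ and $Q+\tilde O(d^3)$.

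The exponent comes from the intermediate bound

$$\mathbb E[\mathrm{Regret}_T]\le8\epsilon T+\tilde O\Big(\frac{d^2}{p\epsilon}\Big(\gamma+\frac{L^2}{\gamma}\Big)+\gamma d^3\Big).\tag{7}$$

The term $\gamma$ pays for later noise, through (3). The term $L^2/\gamma$ pays for the baselines, through (2). Balancing them reduces the loss in regret from $L$ to $\sqrt L=\tilde O(d^{1/8})$.

**Running time.** Each round makes $O(m)$ calls to Search, which solves polynomially many linear programs over occupancy measures. An occupancy measure determines the policy needed in Step 5. Replanning adds at most $JT$ runs of value iteration.

## 5 A computational lower bound

### 5.1 Construction

The symbols in this section and Appendix B are separate from those of Section 4. Set

$$\beta=\frac{\lfloor\sqrt d/\ln d\rfloor}{256\,d\ln d},\quad 
\lambda=\frac{\sqrt\beta}{4\sqrt{\ln d}},\quad 
k=\Big\lceil\frac2{\sqrt\beta}\Big\rceil,\quad \alpha=\frac1{\sqrt k},$$

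$$\epsilon=\frac{d^{9/8}}{\sqrt Q\,\ln^7d},\quad 
\sigma=\frac{200\epsilon}{\alpha\lambda d},\quad 
\varsigma=\frac1{\sqrt{2\ln(dT)}}.$$

**Planted tables.** Each prompt has $d$ steps, one state per step, and $d^4$ actions per state. Given $v\sim\mathcal N(0,I_d)$, choose a uniform set $\mathcal C$ of $d^2$ *planted* pairs $(h,a)$, and let

$$X_{h,a}=\sqrt\beta\,v\,\mathbf 1\{(h,a)\in\mathcal C\}+G_{h,a},$$

with independent standard Gaussian vectors $G_{h,a}$. For a trajectory $\tau=(a_1,\dots,a_d)$, put

$$x(\tau)=\frac1{4d\sqrt{\ln d}}\sum_hX_{h,a_h}.$$

Let $f(\tau)$ be its fraction of planted actions. The table is *typical* if every step has a planted action, $d/2\le\|v\|^2\le2d$, and

$$\|x(\tau)-\lambda f(\tau)v\|\le1\quad\text{for all }\tau.\tag{8}$$

**Measurements.** The environment attaches to each label a private Gaussian measurement of the reward difference, with variance $\varsigma^2$. The label is a randomized function of this measurement. We call this the *ideal process*. Lemma 7 shows that it agrees with exact Bradley–Terry feedback outside an event of probability $1/d$.

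**Epochs.** Draw $\vartheta\sim\mathcal N(0,I_d)$ and set $\theta^\star=5\sqrt d\,\sigma\vartheta$. Use $k$ epochs of $\lfloor T/k\rfloor$ rounds, with zero features in any remaining rounds.

At the start of an epoch, let $\mathcal N(\mu,S)$ be the law of $\vartheta$ given all earlier tables, planted vectors, measurements and interaction. With fresh $g\sim\mathcal N(0,I_d)$, set

$$v=\alpha S^{-1/2}(\vartheta-\mu)+\sqrt{1-\alpha^2}\,g,$$

and draw a table for $v$. If it is not typical, use zero features throughout the epoch. Otherwise use the additive features

$$\phi_t(\tau)=\frac{S^{-1/2}\Pi_t\,x(\tau)}{5\sqrt d}.$$

To define $\Pi_t$, write $x_t^i=x(\tau_t^i)$ and $\xi_t=(\sigma/\varsigma)\Pi_t(x_t^1-x_t^0)$. Let $\Gamma_t$ be the sum of $\xi_i\xi_i^\top$ over the earlier queried rounds of this epoch. Then $\Pi_t$ is the orthogonal projection onto the eigenspaces of $\Gamma_t$ with eigenvalue below $1/(2k)$.

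### 5.2 Analysis

**Theorem 2.** Suppose Assumption 1 holds. Let $Q,T$ be efficiently computable functions of $d$ with $d^4\le Q\le T\le d^{O(1)}$. No polynomial-time algorithm guarantees, for all large $d$ and all environments,

$$\mathbb E[\mathrm{Queries}_T]\le Q\qquad\text{and}\qquad 
\mathbb E[\mathrm{Regret}_T]\le\frac{d^{9/8}T}{\sqrt Q\,\ln^7d}.$$

This holds even for prompts with horizon $d$, one state per step, and $d^4$ actions.

The proof is in Appendix B. For $d^5\le Q\le T\le d^{O(1)}$ and prompts of polynomial size, the two theorems identify the optimal polynomial-time regret as $\tilde\Theta(d^{9/8}T/\sqrt Q)$.

Ignoring logarithms, the hidden trajectory is $d^{1/4}$ times longer than those the learner can find. Its correlation with the unknown part of the parameter is $\alpha\approx d^{-1/8}$. The product is the gap $d^{1/8}$. The weak correlation lets the environment afford a fresh planted vector in each epoch, even if all earlier ones are discovered. The projections remove directions that have been measured often. As a result, all labels of an epoch can be simulated from a single planted column, which a reduction can guess.

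**Other feedback.** The proof applies to noisy total rewards after replacing $x_t^1-x_t^0$ by the vector of the one trajectory played. Taking $Q=T$ gives, under Assumption 1, a computational gap for linear bandits of the kind Agrawal and Goyal (2013) asked about.

Suppose instead that each of the $H$ per-step rewards is observed with Gaussian noise of variance $1/H$. On these prompts, the bonus $\sum_h\|\phi(s_h,a_h)\|_{\Sigma^{-1}}$, with $\Sigma=I+H\sum\phi\phi^\top$, can be optimized one step at a time. Cauchy–Schwarz and the usual analysis of optimism then give regret $\tilde O(d\sqrt T)$.

## 6 Conclusion

For adaptively chosen tabular prompts, polynomial running time changes the dimension factor in the regret–query tradeoff from $d$ to $d^{9/8}$, assuming bipartite planted clique is hard. Most of the $\sqrt d$ loss of randomized exploration is therefore avoidable, but a polynomial part remains. Extending the upper bound to unknown transitions and basing the lower bound on ordinary planted clique are open.

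## A Proof of Theorem 1

### A.1 Notations

We may assume $\epsilon\le1$, since otherwise playing arbitrarily without queries meets the bounds. Let $\mathcal F_t$ be the $\sigma$-algebra defining $\mathbb E_t$. Both $D_t$ and $\Sigma_{t+1}$ are $\mathcal F_t$-measurable. Put

$$\xi_t=z_t-\mathbb E_tz_t,\qquad \beta_t=\mathbb E_tz_t-D_t\theta^\star,\qquad \zeta_t=\xi_t+\beta_t,$$

$$\nu_t=\mathbb E_t[Z_t(\hat o_t-\bar o_t)^2],\qquad R_t^2=\|u_t^\circ\|^2_{\Sigma_t^{-1}}/c_t(u_t^\circ).$$

Each addition in Step 2 more than doubles $\det\Lambda$. After $m$ additions we would have $\Lambda\preceq(1/(\gamma T)+2)I$, contradicting the choice of $m$. Hence the loop stops earlier, and the listed masses sum to at most one.

Step 4 ensures $\operatorname{tr}(\Sigma_t^{-1}D_t)\le\lambda$. Therefore

$$\gamma D_t\preceq\Sigma_t,\qquad \sum_t\operatorname{tr}(\Sigma_t^{-1}D_t)\le2\ln\det\Sigma_{T+1}\le Cd\iota.\tag{9}$$

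### A.2 Approximate design

The next proof applies a Gaussian level-one estimate to the slack factorization of a polytope (Yannakakis, 1991).

**Lemma 2.** Let $\mathcal P=\{\mu\in\mathbb R^r_{\ge0}:B\mu=e\}$ be bounded, and let $K=\{x(\mu):\mu\in\mathcal P\}\subset\mathbb R^d$ be an affine image containing $0$. For $g\sim\mathcal N(0,I_d)$, put

$$h(g)=\max_{x\in K}g^\top x,\quad W=\mathbb Eh(g),\quad D=\max_{x\in K}\|x\|,\quad \chi=2\sqrt{\ln(6r\sqrt d)}.$$

(a) There is a set $\mathcal B$ of at most $r$ unit vectors such that $|x^\top\xi|\le3\chi W\max_{b\in\mathcal B}|b^\top\xi|$ for all $x\in K$ and all $\xi$.

(b) In time $\mathrm{poly}(d,r,\ln(1/\delta))$ one can find a point of $K$ whose norm $\rho$ satisfies, with probability $1-\delta$,

$$W\le20\sqrt d\,\rho,\qquad D^2\le140\chi\sqrt d\,\rho^2.$$

*Proof.* Assume $D>0$, and delete coordinates that vanish on $\mathcal P$. Let $\bar\mu_j=\max_{\mathcal P}\mu_j$. Fix a deterministic LP solver. By duality, it produces reduced costs $f_j(g)\ge0$ such that

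$$h(g)-g^\top x(\mu)=\sum_j\mu_jf_j(g)\quad\text{for all }\mu\in\mathcal P.\tag{10}$$

In particular, $\bar\mu_jf_j(g)\le2D\|g\|$. Since $K$ contains $0$ and a point of norm $D$, we also have $D\le\sqrt{2\pi}\,W$.

Define $b_j=\mathbb E[gf_j(g)]$. For a unit vector $y$,

$$y^\top b_j\le\chi\,\mathbb Ef_j+\mathbb E[f_j(y^\top g-\chi)_+]\le\chi\,\mathbb Ef_j+(\mathbb Ef_j^2)^{1/2}e^{-\chi^2/4}.$$

Taking expectations in (10) gives $\sum_j\mu_j\mathbb Ef_j=W$. Thus

$$\sum_j\mu_j\|b_j\|\le\chi W+2rD\sqrt d\,e^{-\chi^2/4}=\chi W+D/3\le\tfrac32\chi W.$$

Choose $\mu^0$ with $x(\mu^0)=0$. Multiply (10) by $g$, take expectations, and subtract the identities for $\mu^0$ and $\mu$. This gives

$$x(\mu)=\sum_j(\mu_j^0-\mu_j)b_j,\qquad \sum_j|\mu_j^0-\mu_j|\,\|b_j\|\le3\chi W.\tag{11}$$

Normalizing the nonzero $b_j$ proves (a).

For (b), first maximize $g^\top x$ over $K$ for independent Gaussian directions. The Gaussian Poincaré inequality gives $\operatorname{Var}h\le D^2\le2\pi W^2$. By Paley–Zygmund, $\Pr(h\ge W/2)\ge0.03$. Also $\Pr(\|g\|>10\sqrt d)\le0.01$. Each trial therefore finds a point of norm at least $W/(20\sqrt d)$ with probability at least $0.02$.

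Next estimate each $b_j$ by an average $\hat b_j$ of $768r^2d^2$ samples. Since $\mathbb E\|g\|^4\le3d^2$,

$$\mathbb E\sum_j\bar\mu_j\|\hat b_j-b_j\|\le D/8.$$

The sum is at most $D/2$ with probability at least $3/4$. Maximize over $K$ in all directions $\pm\hat b_j$.

Repeat both stages $O(\ln(2/\delta))$ times and return the longest point found. With probability $1-\delta$, each stage succeeds at least once. Every $x\in K$ satisfies $|\hat b_j^\top x|\le\rho\|\hat b_j\|$. Apply (11) to a point $x$ of norm $D$, take the inner product with $x$, and use $|\mu_j^0-\mu_j|\le\bar\mu_j$. For a successful estimate this yields

$$D^2\le\rho(3\chi W+D/2)+D^2/2.$$

As $D\le\chi W$, we conclude that $D^2\le7\chi W\rho\le140\chi\sqrt d\,\rho^2$. ∎

*Proof of Lemma 1.* Consider $G=\epsilon,2\epsilon,4\epsilon,\dots$, up to the first value at least $\epsilon+2\|w_t\|$. There are $O(\iota)$ values, because $\|w_t\|\le CT$, as shown after Lemma 4. Each set

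$$\Lambda^{-1/2}\{u\in K_t:c_t(u)\le G\}$$

has the form required by Lemma 2, with the occupancy measure and one slack as variables. Apply that lemma to each set, with failure probability $\delta/O(\iota)$, and map the outputs back to $K_t$. Return the one maximizing $\|u\|^2_{\Lambda^{-1}}/c_t(u)$.

The output for $G$ has $\rho^2\le R^2G$. Every $u\in K_t$ belongs to a set with $G\le2c_t(u)$. Hence (b) gives (2), and (a) together with (b) gives (3). The set $\mathcal B$ consists of the unit vectors from (a), multiplied by $\Lambda^{1/2}$. ∎

If Search maximizes the ratio exactly, (2) holds with $L=1$. Inequality (3) still holds, because $W\le\sqrt d\,D\le R\sqrt{dG}$ for each set.

### A.3 Supporting lemmas

**Lemma 3 (Labels).** For all $y\in\mathbb R^d$,

$$\mathbb E_t(y^\top\xi_t)^2\le C\|y\|^2_{D_t},\qquad |y^\top\beta_t|\le C\sqrt{\nu_t}\,\|y\|_{D_t},$$

$$\|\xi_t\|_{\Sigma_t^{-1}}\le C\sqrt\lambda,\qquad \|\beta_t\|_{\Sigma_t^{-1}}\le C\sqrt\lambda\,\nu_t.$$

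With probability $1-\delta$, $\sum_t\nu_t\le Cd\iota+2\ln(1/\delta)$. In particular, $\mathbb E\sum_t\nu_t\le Cd\iota$.

*Proof.* Both $\hat o_t$ and $\bar o_t$ lie in $[\Phi(-2),\Phi(2)]$, so $|Y_t|\le11$. Expand $\Phi^{-1}$ around $\hat o_t$. Given the trajectories, the mean of $Y_t$ differs from their reward difference by at most $C(\hat o_t-\bar o_t)^2$. Given $U_t$ and $Z_t$, the mean reward difference is $U_t^\top\theta^\star$. Hence

$$|y^\top\beta_t|\le C\,\mathbb E_t\big[Z_t\omega_t|y^\top U_t|(\hat o_t-\bar o_t)^2\big].$$

The four inequalities now follow from Cauchy–Schwarz, $\omega_t\le1$, and $\omega_t\|U_t\|_{\Sigma_t^{-1}}\le\sqrt\lambda$.

On queried rounds, let $B_t$ be the square root of the ratio of the predicted to the true probability of $o_t$. Otherwise let $B_t=1$. The Hellinger bound on total variation gives $\mathbb E_tB_t\le1-\nu_t/2$. Thus $\prod_tB_te^{\nu_t/2}$ has expectation at most one.

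On the unit ball our logistic losses have bounded gradients and constant exp-concavity. Online Newton Step therefore has regret $O(d\iota)$ on every sequence (Hazan et al., 2007). This means $\prod_tB_t\ge e^{-Cd\iota}$. Markov's inequality finishes the proof. ∎

**Lemma 4 (Residual operators).** For $s\le b$ and $y_t=N_{s,t}^\top y$,

$$\|y_b\|^2_{\Sigma_b^{-1}}+\gamma\sum_{t=s}^{b-1}\|\Sigma_t^{-1}y_t\|^2_{D_t}\le\|y\|^2_{\Sigma_s^{-1}}.\tag{12}$$

For any vectors $x_s$ indexed by regular rounds $s\le b$,

$$\Big\|\sum_sN_{s,b}^\top x_s\Big\|^2_{\Sigma_b^{-1}}\le\frac3\gamma\sum_s\|x_s\|^2_{\Lambda_s^{-1}}.\tag{13}$$

*Proof.* Let $E_t=\gamma\Sigma_t^{-1/2}D_t\Sigma_t^{-1/2}$. By (9), $0\preceq E_t\preceq I$. We have

$$\Sigma_t^{-1/2}y_{t+1}=(I-E_t)\Sigma_t^{-1/2}y_t.$$

Using $(I-E_t)^2\preceq I-E_t$ and $\Sigma_{t+1}\succeq\Sigma_t$, and then telescoping, gives (12).

Let $F_t=\sum_{s<t}N_{s,t}^\top D_sN_{s,t}$. We claim $F_t\preceq\Sigma_t/\gamma$. This holds for $t=1$. If it holds for $t$, then

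$$\Sigma_t^{-1/2}F_{t+1}\Sigma_t^{-1/2}\preceq\gamma^{-1}(I-E_t)(I+E_t)(I-E_t)\preceq\gamma^{-1}I,$$

which proves it for $t+1$.

In a regular round, $\Lambda_s\preceq D_s+I/(\gamma T)$. The dual form of (12) gives $N_{s,b}^\top N_{s,b}\preceq N_{s,b}^\top\Sigma_sN_{s,b}\preceq\Sigma_b$. Summing over regular rounds,

$$\sum_{s\le b}N_{s,b}^\top\Lambda_sN_{s,b}\preceq F_b+D_b+\Sigma_b/\gamma\preceq3\Sigma_b/\gamma.$$

Cauchy–Schwarz applied to $\sum_sx_s^\top N_{s,b}y$ now gives (13). ∎

By (12), each round contributes at most $2$ to $\|g_b^\ell\|_{\Sigma_b^{-1}}$. Since $\eta\le1$ and $\|z_i\|\le22$, we get $\|w_t\|\le CT$ whether or not Search succeeds.

The recursion for $N$ telescopes to $\gamma\sum_{i=s}^{b-1}N_{s,i}\Sigma_i^{-1}D_i=I-N_{s,b}$. For $b=t_\ell(s)$, equation (4) therefore becomes

$$\theta^\star-\theta_{s,\ell}=N_{s,b}(\theta^\star-w_b^\ell)-\Xi_{s,b},\qquad 
\Xi_{s,b}=\gamma\sum_{i=s}^{b-1}N_{s,i}\Sigma_i^{-1}\zeta_i.\tag{14}$$

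**Lemma 5 (Later noise).** With probability at least $1-T^{-2}$, every call to Search succeeds, and all $s\le b\le T$ and $u\in K_s$ satisfy

$$|u^\top\Xi_{s,b}|\le\frac a4c_s(u)+\frac{C\iota^3\gamma dR_s^2}{a}.$$

*Proof.* Run Search with a sufficiently small inverse-polynomial $\delta$. Take $y$ in the set $\mathcal B$ associated with $\mathrm{Search}(\Sigma_s)$. It is $\mathcal F_s$-measurable, so

$$\gamma\sum_{i=s}^{b-1}y_i^\top\Sigma_i^{-1}\xi_i$$

is a martingale. By Lemma 3 and (12), its increments are at most $C\gamma\sqrt\lambda\le C\sqrt\gamma$, and its conditional variances sum to at most $C\gamma$. Freedman's inequality bounds its absolute value by $C\iota\sqrt\gamma$, simultaneously for all $s,b,y$.

On the event of Lemma 3, the bias contributes at most $C\gamma\sqrt\lambda\sum_i\nu_i\le C\iota\sqrt\gamma$. Thus $|y^\top\Xi_{s,b}|\le C\iota\sqrt\gamma$. Apply (3) and the AM–GM inequality. ∎

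**Lemma 6 (Baselines).** Let $b_1<\dots<b_r\le T$ be deterministic. Let $g_j$ be bounded random vectors, with $g_j$ being $\mathcal F_{b_{j+1}}$-measurable for $j<r$. Define

$$w^{(j)}=\Sigma_{b_j}^{-1}\Big(\sum_{i<b_j}z_i+\eta\sum_{j'<j}g_{j'}\Big).$$

Then

$$\mathbb E\sum_jg_j^\top(\theta^\star-w^{(j)})\le\frac{Cd\iota}\eta+\eta\,\mathbb E\sum_j\|g_j\|^2_{\Sigma_{b_j}^{-1}}.$$

*Proof.* Set $S_t=-\theta^\star+\sum_{i<t}\zeta_i+\eta\sum_{j:b_j<t}g_j$, so that $S_{b_j}=\Sigma_{b_j}(w^{(j)}-\theta^\star)$. Let $S_t^+=S_t+\eta g_j$ if $t=b_j$, and $S_t^+=S_t$ otherwise. At $t=b_j$,

$$\|S_t^+\|^2_{\Sigma_t^{-1}}=\|S_t\|^2_{\Sigma_t^{-1}}-2\eta g_j^\top(\theta^\star-w^{(j)})+\eta^2\|g_j\|^2_{\Sigma_t^{-1}}.\tag{15}$$

Put $y_t=\Sigma_{t+1}^{-1}S_t^+$. Expanding $\Sigma_{t+1}\Sigma_t^{-1}\Sigma_{t+1}$ gives

$$\|S_t^+\|^2_{\Sigma_{t+1}^{-1}}\le\|S_t^+\|^2_{\Sigma_t^{-1}}-\|y_t\|^2_{D_t}.$$

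Lemma 3 gives $2y_t^\top\beta_t\le\|y_t\|^2_{D_t}+C\nu_t$ pathwise. Consequently,

$$\|S_{t+1}\|^2_{\Sigma_{t+1}^{-1}}\le\|S_t^+\|^2_{\Sigma_t^{-1}}+C\nu_t+2y_t^\top\xi_t+\|\zeta_t\|^2_{\Sigma_{t+1}^{-1}}.\tag{16}$$

For $t<b_1$, the term $y_t^\top\xi_t$ has mean zero. For $b_j\le t<b_{j+1}$, the vector $S_t^+-\eta g_j$ is $\mathcal F_t$-measurable. With $M_j=\sum_{b_j\le t<b_{j+1}}\Sigma_{t+1}^{-1}\xi_t$, we obtain

$$\mathbb E\sum_{b_j\le t<b_{j+1}}2y_t^\top\xi_t=2\eta\,\mathbb E[g_j^\top M_j]\le\eta^2\mathbb E\|g_j\|^2_{\Sigma_{b_j}^{-1}}+\mathbb E\|M_j\|^2_{\Sigma_{b_j}}.$$

By orthogonality of martingale increments, the last term is at most the sum of $\mathbb E\|\xi_t\|^2_{\Sigma_t^{-1}}$ over the same interval. By Lemma 3 and (9), the totals of $\nu_t$, $\|\xi_t\|^2_{\Sigma_t^{-1}}$ and $\|\zeta_t\|^2_{\Sigma_t^{-1}}$ each have expectation at most $Cd\iota$.

Sum (15) over $j$ and (16) over $t<b_r$. Use $\|S_1\|\le1$ and divide by $2\eta$. ∎

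### A.4 Bounding regret

Fix a regular round $s$. Let $u_{s,J}$ maximize $u^\top\theta^\star$ over $K_s$, and drop the index $s$. The conditional expected regret of this round is

$$\Delta_s=2(u_J-u_{-1})^\top\theta^\star.$$

Since $\theta_0=w_s$,

$$u_J^\top\theta^\star=\epsilon-c(u_J)+\sum_{\ell=0}^{J-1}u_J^\top(\theta_{\ell+1}-\theta_\ell)+u_J^\top(\theta^\star-\theta_J).$$

By (5), each summand is at most $u_\ell^\top(\theta_{\ell+1}-\theta_\ell)-ac(u_\ell)+ac(u_J)$. We also have

$$-u_{-1}^\top\theta^\star=c(u_{-1})-\epsilon-u_{-1}^\top(\theta^\star-\theta_0).$$

The masses in Steps 2 and 3 ensure $c(u_{-1})\le2\epsilon$. Add these relations, use $1-Ja=a$, and sum by parts:

$$\frac{\Delta_s}2\le4\epsilon-a\sum_{\ell=-1}^Jc(u_\ell)+\sum_{\ell=0}^J(u_\ell-u_{\ell-1})^\top(\theta^\star-\theta_\ell).$$

Let $\Psi=\sum_s\sum_{\ell=-1}^Jc_s(u_{s,\ell})$, where sums over $s$ range over regular rounds. Substituting (14) and (6),

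$$\frac12\sum_s\Delta_s\le4\epsilon T-a\Psi+
\underbrace{\sum_{\ell,b}(g_b^\ell)^\top(\theta^\star-w_b^\ell)}_{\mathsf T_1}+
\underbrace{\sum_{s,\ell}\big|(u_{s,\ell}-u_{s,\ell-1})^\top\Xi_{s,t_\ell(s)}\big|}_{\mathsf T_2}.\tag{17}$$

**Bounding $\mathsf T_1$.** At each level, apply Lemma 6 separately to the even and odd multiples of $2^\ell$. This gives

$$\mathbb E\mathsf T_1\le\frac{C(J+1)d\iota}\eta+\eta\,\mathbb E\sum_{\ell,b}\|g_b^\ell\|^2_{\Sigma_b^{-1}}.$$

When Search succeeds, the stopping rule in Step 2 and (2) imply $\|u\|^2_{\Lambda_s^{-1}}\le L^2c_s(u)/\alpha$ throughout $K_s$. By (13),

$$\eta\sum_{\ell,b}\|g_b^\ell\|^2_{\Sigma_b^{-1}}\le\frac{12\eta L^2}{\gamma\alpha}\Psi=\frac a2\Psi.$$

**Bounding $\mathsf T_2$.** Each $u_{s,\ell}$ occurs at most twice. On the event of Lemma 5,

$$\mathsf T_2\le\frac a2\Psi+\tilde O(\gamma d)\sum_sR_s^2.$$

Step 3 gives $\operatorname{tr}(\Sigma_s^{-1}D_s)\ge p\epsilon R_s^2/2$. Hence (9) implies $\sum_sR_s^2\le Cd\iota/(p\epsilon)$.

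**Conclusion.** By Lemma 3 and (12), both $\mathsf T_2$ and $\eta\sum\|g_b^\ell\|^2_{\Sigma_b^{-1}}$ are always $\tilde O(T^2)$. The failure event of Lemma 5 therefore contributes $\tilde O(1)$ in expectation. The terms in $\Psi$ cancel in (17), leaving

$$\mathbb E\sum_s\Delta_s\le8\epsilon T+\tilde O\Big(\frac{d^2L^2}{\gamma p\epsilon}+\frac{\gamma d^2}{p\epsilon}\Big).$$

A warm-up round has $\operatorname{tr}(\Sigma_t^{-1}D_t)=\lambda$. By (9) there are at most $C\gamma d^3\iota$ such rounds, each with regret at most $4$. This proves (7). Substituting the parameters gives $\tilde O(d\sqrt L\,T/\sqrt Q+Ld^3)$, which yields both regret bounds.

### A.5 Bounding number of queries

Regular rounds use at most $pT=Q$ queries in expectation. Warm-up rounds use at most $CLd^3\iota$. This completes the proof of Theorem 1. ∎

## B Proof of Theorem 2

### B.1 Supporting lemmas

Throughout, $d$ is large. The parameters satisfy

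$$\beta=\Theta\Big(\frac1{\sqrt d\ln^2d}\Big),\quad 
\lambda^2=\Theta\Big(\frac1{\sqrt d\ln^3d}\Big),\quad 
k=\Theta(d^{1/4}\ln d),\quad \varsigma^{-2}=\Theta(\ln d).$$

Consequently,

$$\frac{\sigma^2Q}{\varsigma^2}=O\Big(\frac d{\ln^9d}\Big),\qquad \alpha\lambda\sqrt d\to\infty.\tag{18}$$

A table is typical with probability $1-o(1)$. The bound on $\|v\|$ is standard, and a given step has no planted action with probability at most $e^{-d}$. For a fixed trajectory, Gaussian concentration gives

$$\Pr\Big(\Big\|\frac1d\sum_hG_{h,a_h}\Big\|>1+3\sqrt{\ln d}\Big)\le e^{-4.5d\ln d}.$$

A union bound over the $e^{4d\ln d}$ trajectories gives (8).

**Lemma 7 (Labels from measurements).** There is an efficient randomized map from $\mathbb R$ to $\{0,1\}$ with the following property. For every $u\in\mathbb R$, the joint law of $y\sim\mathcal N(u,\varsigma^2)$ and its image is within total variation $1/(dT)$ of a law whose second coordinate is exactly $\mathrm{Bernoulli}(\Phi(u))$.

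*Proof.* The function $\Phi$ is analytic for $|\operatorname{Im}z|<\pi$. If $|\operatorname{Im}z|\le1$, then $\operatorname{Re}(1+e^{-z})\ge1$, so $\operatorname{Re}\Phi(z)\in[0,1]$.

Given $y=u+\varsigma g_1$, draw an independent standard Gaussian $g_2$. If $|\varsigma g_2|\le1$, output $1$ with probability $\operatorname{Re}\Phi(y+i\varsigma g_2)$. Otherwise output a fair bit.

The event $|\varsigma(g_1+ig_2)|>1$ has probability $e^{-1/(2\varsigma^2)}=1/(dT)$. Conditional on its complement, the complex noise is rotation invariant and supported in the unit disc. By the mean value property, the output then has mean $\Phi(u)$. ∎

**Lemma 8 (Splitting a Gaussian sample).** Given $y=\sqrt\beta\,v+\mathcal N(0,I)$, one can efficiently answer adaptive queries $a_1,a_2,\dots$ with $a_i^\top v$ plus independent standard Gaussian noise, as long as $\sum_ia_ia_i^\top\prec\beta I$.

*Proof.* Maintain a matrix $R$ and a vector $\tilde y$ whose law, given $v$ and the previous answers, is $\mathcal N(Rv,R)$. Initially $R=\beta I$ and $\tilde y=\sqrt\beta\,y$. Answer a query $a$ with

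$$o=a^\top R^{-1}\tilde y+\mathcal N(0,1-a^\top R^{-1}a).$$

Then $o\sim\mathcal N(a^\top v,1)$ and $\operatorname{Cov}(\tilde y,o)=a$. Hence $\tilde y-ao$ is independent of $o$ and has the required law for the new matrix $R-aa^\top$. ∎

Let $q=\lfloor d/\ln^8d\rfloor$. A *witness* is a subspace of dimension at most $q$ onto which the projection of $v$ has squared norm at least $d/4$. A *hint* is a vector $\sqrt\beta\,v+\mathcal N(0,I)$ with fresh noise.

**Lemma 9.** Under Assumption 1, no polynomial-time algorithm, given a planted table $X$ and a hint, outputs a list containing a witness with probability at least $1/2$ for all large $d$.

*Proof.* Start with a bipartite planted clique instance with

$$n_1=d,\quad k_1=\lfloor\sqrt d/\ln d\rfloor,\quad n_2=d^5+1,\quad k_2=d^2+1.$$

Let $\mu_0=1/(8\sqrt{\ln d})$, and let $\varphi$ be the standard Gaussian density. Replace each $1$ by a sample from $\varphi(\cdot-\mu_0)$. Replace each $0$ by a sample from the density proportional to $(2\varphi-\varphi(\cdot-\mu_0))_+$, using rejection sampling.

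The negative part of $2\varphi-\varphi(\cdot-\mu_0)$ is supported beyond $(\ln2)/\mu_0$ and has mass $O(d^{-14})$. Up to total variation $o(1)$, the result is a standard Gaussian matrix, with mean $\mu_0$ added on the planted submatrix if there is one.

Multiply on the left by a Haar orthogonal matrix, obtaining $Z$. Draw $\rho$ distributed as the norm of a standard Gaussian vector in $\mathbb R^d$. With $c=\min\{1,\rho/\sqrt{2d}\}$ and a fresh Gaussian matrix $G'$, replace $Z$ by $cZ+\sqrt{1-c^2}\,G'$. Because $\beta=\mu_0^2k_1/(4d)$, the planted columns now have common mean $\sqrt{2\beta}\,v$ with $v\sim\mathcal N(0,I)$, up to total variation $o(1)$.

Form $Z^\pm=(Z\pm G'')/\sqrt2$ with another fresh Gaussian matrix. The two copies have independent standard noise, and their planted columns have mean $\sqrt\beta\,v$.

Try every column of $Z^+$ as the hint, with the remaining columns as the table, and run the supposed algorithm. Extend each listed subspace of dimension at most $q$ to dimension $q$. Report "planted" if some column of $Z^-$ has squared projection at least $q+\beta d/8$ on one of these subspaces.

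Under the null, each of these polynomially many statistics is $\chi_q^2$. We have

$$\Pr\big(\chi_q^2>q+2\sqrt q\ln d+2\ln^2d\big)\le e^{-\ln^2d},$$

and $\sqrt q\ln d+\ln^2d=o(\beta d)$. The test therefore accepts with probability $o(1)$.

Under the alternative, a uniformly chosen planted column gives exactly the input distribution in the lemma. So a witness is listed with probability at least $1/2-o(1)$. For that subspace and a planted column of $Z^-$, the statistic is noncentral $\chi_q^2$ with noncentrality $\nu\ge\beta d/4$. Its mean is $q+\nu$, and its variance is $2q+4\nu=o(\nu^2)$. The test accepts with probability at least $1/2-o(1)$, contradicting Assumption 1. ∎

### B.2 Validity of the environment

Consider the ideal process. Reveal $v$, $\mathcal C$ and $X$ at the start of each epoch for the purpose of conditioning. The vector $v$ is an affine Gaussian observation of $\vartheta$, and the table depends on $\vartheta$ only through $v$. A measurement divided by $\varsigma$ is

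$$\xi_t^\top S^{-1/2}\vartheta+\mathcal N(0,1),\tag{19}$$

whose coefficient vector is determined by earlier observations. The posterior therefore remains Gaussian, as the construction requires. In particular, $v$ is standard Gaussian and independent of all earlier epochs.

For a typical table, $\|x(\tau)\|\le1+\lambda\sqrt{2d}\le\sqrt d$. By (18) and $Q\ge d^4$,

$$\|\xi_t\|^2\le4d\sigma^2/\varsigma^2\le1/(2k).$$

The vector $\xi_t$ lies in the range of $\Pi_t$. This range is invariant under $\Gamma_t$, and the eigenvalues on it are below $1/(2k)$. Induction gives, throughout the epoch and at its end,

$$\Gamma_t\preceq I/k.\tag{20}$$

Over one epoch, the posterior precision increases by

$$S^{-1/2}\Big(\frac{\alpha^2}{1-\alpha^2}I+\Gamma_{\rm end}\Big)S^{-1/2}\preceq\frac3kS^{-1}.$$

Hence $\|S^{-1/2}\|\le e^{3/2}<5$ in every epoch, which gives $\|\phi_t(\tau)\|\le1$. If $\|\vartheta\|\le2\sqrt d$, then $\|\theta^\star\|\le10d\sigma\le1$.

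The actual environment differs from the ideal process in two ways. If $\|\vartheta\|>2\sqrt d$, it uses $\theta^\star=0$ and zero features. Also, after each true Bradley–Terry label, it privately draws the measurement from its conditional distribution under the second law of Lemma 7. This environment satisfies Section 3. It can be coupled to agree with the ideal process with probability $1-o(1)$.

### B.3 The reduction

Suppose a polynomial-time learner has at most $Q$ expected queries and at most $\epsilon T$ expected regret. We construct an algorithm contradicting Lemma 9.

**Simulation.** Given a table and a hint, choose an epoch $j$ uniformly. Simulate the first $j-1$ epochs of the ideal process with a privately sampled parameter. Then discard that parameter, keeping $(\mu,S)$ and the learner's state.

In the ideal process, conditional on these earlier epochs,

$$S^{-1/2}\vartheta=\alpha v+b,\qquad b\sim\mathcal N\big(S^{-1/2}\mu,(1-\alpha^2)I\big),$$

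where $b$ is independent of $v$ and the table. Sample such a vector $b$, and run epoch $j$ on the input table as though it were typical. By (19), each measurement, divided by $\varsigma$, must be

$$\xi_t^\top b+(\alpha\xi_t)^\top v+\mathcal N(0,1).$$

By (20), the queries $\alpha\xi_t$ have outer products summing to at most $I/k^2\prec\beta I$. Lemma 8 therefore produces the measurements from the hint. Stop if its condition ever fails. On typical tables this does not happen, and the simulation has exactly the law of the ideal process.

For each round $t$ of the epoch, output $\ker\Pi_t$ and the lines through $x_t^0$, $x_t^1$ and $x_t^-$. Here $x_t^-$ minimizes $x(\tau)^\top\Pi_tb$ over trajectories, and is found by choosing each action separately.

**A good event.** The dynamics are deterministic, so the realized suboptimality of a trajectory is nonnegative. Its expectation is the suboptimality of the policy. Apply Markov's inequality in the actual environment, and then the coupling of Section B.2. With probability at least $0.8-o(1)$, all of the following hold:

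- Epoch $j$ has at most $10Q/k$ queries.
- Its realized regret is at most $10\epsilon T/k$.
- Its table is typical, and $\|\vartheta\|\le2\sqrt d$.

On this event, $\|S^{-1/2}\vartheta\|\le10\sqrt d$ and $\|b\|\le12\sqrt d$. We show that the list contains a witness. Suppose it does not.

**The listed trajectories are short.** By (8), every $x(\tau)$ is within distance $1$ of the line through $v$. If $\|x(\tau)\|>2$, the projection of $v$ onto $x(\tau)$ has squared norm at least $\frac34\|v\|^2\ge d/4$. That line would be a witness. Thus $x_t^0,x_t^1,x_t^-$ all have norm at most $2$.

**The projections preserve the planted vector.** It follows that $\operatorname{tr}\Gamma_t\le160\sigma^2Q/(k\varsigma^2)$. By (18),

$$\dim\ker\Pi_t\le2k\operatorname{tr}\Gamma_t\le320\sigma^2Q/\varsigma^2\le q.$$

Since $\ker\Pi_t$ is not a witness, $\|\Pi_tv\|^2\ge\|v\|^2-d/4\ge d/4$.

**The regret is large.** Let $x^\star$ be the vector of a trajectory using only planted actions, so that $\|x^\star-\lambda v\|\le1$. By the choice of $x_t^-$,

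$$(x^\star)^\top\Pi_tb\ge(x_t^-)^\top\Pi_tb\ge-24\sqrt d.$$

Its reward in round $t$ is therefore

$$\sigma(x^\star)^\top\Pi_t(\alpha v+b)\ge\sigma\big(\alpha\lambda d/4-\sqrt{2d}-24\sqrt d\big).$$

Each played trajectory has reward at most $20\sigma\sqrt d$. Since $\alpha\lambda\sqrt d\to\infty$, each has suboptimality at least $\sigma\alpha\lambda d/5=40\epsilon$. The epoch has at least $T/(2k)$ rounds, so its regret exceeds $10\epsilon T/k$. This is a contradiction.

The list thus contains a witness with probability at least $0.8-o(1)$. The simulation runs in polynomial time, which contradicts Lemma 9 and proves Theorem 2. ∎
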